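\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{times}

\newcommand{\Dia}{\Diamond}
\newcommand{\then}{\Rightarrow}
\newcommand{\true}{\mathbf{true}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Kmu}{\ensuremath{\mathsf{K}_{\mu}}}
\newcommand{\Kstar}{\ensuremath{\mathsf{K}_{*}}}
\newcommand{\Gax}{\mathbf{G}}
\newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\Good}{\mathrm{Good}}
\newcommand{\nf}{\mathrm{nf}}

\title{Decidability and Undecidability for\\ Fixpoint Logics of Confluence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fixpoint Logics of Confluence}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the modal $\mu$-calculus over abstract rewriting systems with one
rewrite relation. Notions of confluence are given by diagrams, that is,
Lemmon--Scott conditions whose four exponents are intervals of path lengths. We
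classify the finite sets of diagrams that have a nontrivial peak and follow from
the diamond property. If no diagram puts an upper bound on a joining path, the
logic is decidable, has the finite model property, and is axiomatised by adding
the corresponding axioms to Kozen's system. Otherwise its valid formulae are not
recursively enumerable, even with only the one-step and reachability modalities.
The second case includes Huet's strong confluence, which bounds just one of the
two joining paths. We also show that satisfiability of guarded formulae is
{\sf EXPTIME}-complete over confluent systems and {\sf EXPSPACE}-complete over
locally confluent systems.
\end{abstract}

\section{Introduction}

A Kripke frame is a set of worlds with a binary relation $\to$. The formula
$\Box\varphi$ holds at a world if $\varphi$ holds at all of its successors, and
$\Dia\varphi$ holds if $\varphi$ holds at one of them. Conditions on $\to$ are
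often captured by axioms. A large family, due to Lemmon and Scott \cite{LS},
consists of the schemata
\[
\Dia^{p}\Box^{q}\varphi\then\Box^{r}\Dia^{s}\varphi \qquad (p,q,r,s\in\Nat),
\]
which say that two paths of lengths $p$ and $r$ with a common origin can be
joined by paths of lengths $q$ and $s$.

Nalon, Marcos and Dixon \cite{NMD} call the resulting systems \emph{logics of
confluence} and propose resolution calculi for exponents in $\{0,1\}$. Part of
their motivation is that a frame is an abstract rewriting system, so that a
decision procedure for the logic of a notion of confluence is a tool for
reasoning about all systems that satisfy it. The main notions of rewriting theory
\cite{Newman,Huet,Terese}, however, have no fixed exponents. They allow joining
paths of any length. The properties to be verified also go beyond basic modal
logic: normalisation needs the reachability operator $\Dia^{*}$, and termination
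is the fixpoint formula $\mu Z.\Box Z$. We ask which notions of confluence admit
a complete proof method in this setting.

For a nonempty interval $I\subseteq\Nat$, write $x\to^{I}y$ if some path from $x$
to $y$ has its length in $I$. We abbreviate the intervals $\{1\}$, $\{0,1\}$ and
$\Nat$ by $1$, $=$ and $*$. A \emph{diagram} is a tuple $D=(P,Q,R,S)$ of nonempty
intervals. A frame satisfies $D$ if
\[
\forall x,y,z\;\bigl(x\to^{P}y\,\land\,x\to^{R}z\;\then\;
\exists w\,(y\to^{Q}w\,\land\,z\to^{S}w)\bigr).
\]
A pair $(y,z)$ as in the premise is a \emph{peak} of $D$. The corresponding axiom
is
\[
\Gax_D(\varphi):\qquad \Dia^{P}\Box^{Q}\varphi\then\Box^{R}\Dia^{S}\varphi .
\]
The diagram $(1,1,1,1)$ is the \emph{diamond property}. We call $D$ \emph{proper}
if $P$ and $R$ each contain a positive number. A \emph{confluence diagram} is a
proper diagram that holds in all frames with the diamond property. Finally, $D$
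is \emph{open} if $Q$ and $S$ are both infinite. Table~\ref{tab} lists the
standard confluence diagrams, each of which implies those below it. Only the last
two are open.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l|c|l|}\hline
$(P,Q,R,S)$ & Name & Axiom & Satisfiability\\ \hline
$(1,1,1,1)$ & diamond property & $\Dia\Box\varphi\then\Box\Dia\varphi$ & undecidable\\
$(1,{=},1,{=})$ & subcommutativity & $\Dia\Box^{=}\varphi\then\Box\Dia^{=}\varphi$ & undecidable\\
$(1,*,1,{=})$ & strong confluence & $\Dia\Box^{*}\varphi\then\Box\Dia^{=}\varphi$ & undecidable\\
$(*,*,*,*)$ & confluence & $\Dia^{*}\Box^{*}\varphi\then\Box^{*}\Dia^{*}\varphi$ & {\sf EXPTIME}-complete\\
$(1,*,1,*)$ & local confluence & $\Dia\Box^{*}\varphi\then\Box\Dia^{*}\varphi$ & {\sf EXPSPACE}-complete\\ \hline
\end{tabular}
\medskip
\caption{Notions of confluence. The last column holds both for the language with
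$\Box$ and $\Box^{*}$ and for guarded formulae of the $\mu$-calculus.}
\label{tab}
\end{table}

We prove a dichotomy for every finite set $\DD$ of confluence diagrams
(Theorem~\ref{thm:dichotomy}). If all members of $\DD$ are open, then the
$\mu$-calculus over the frames satisfying $\DD$ is decidable, has the finite model
property, and is axiomatised by the schemata $\Gax_D$. A finite set of instances,
computed from the formula under test, always suffices. If some member of $\DD$ is
not open, then there is no sound and complete effective calculus at all, even for
the language with $\Box$ and $\Box^{*}$. In particular, the line between the two
cases separates confluence from strong confluence, although the unbounded joining
path of the latter appears to leave no way of forcing a grid. We also prove the
two exact bounds in Table~\ref{tab}.

\section{The Fixpoint Logic \protect\Kmu}

Formulae of the modal $\mu$-calculus \Kmu\ \cite{Kozen83,BW} are built from
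propositional symbols, variables and $\true$ by the Boolean connectives, $\Box$,
$\Dia$, and the least and greatest fixpoint binders $\mu Z$ and $\nu Z$, under
which $Z$ must occur positively. We put
$\Box^{*}\varphi=\nu Z.(\varphi\land\Box Z)$. For a finite interval $I$ we put
$\Box^{I}\varphi=\bigwedge_{i\in I}\Box^{i}\varphi$, and for $I=[k,\infty)$ we put
$\Box^{I}\varphi=\Box^{k}\Box^{*}\varphi$. The dual of $\Box^{I}$ is $\Dia^{I}$.
The fragment whose only fixpoints are $\Box^{*}$ and $\Dia^{*}$ is denoted by
\Kstar.

\begin{definition}
A \emph{model} $\MM=(W,\to,\pi,w_0)$ consists of a frame $(W,\to)$, a valuation
$\pi(x)$ of the propositional symbols for each $x\in W$, and a root $w_0\in W$. It
satisfies $\varphi$ if $\varphi$ holds at $w_0$. For a set $\DD$ of diagrams, a
\emph{$\DD$-frame} is a frame that satisfies every member of $\DD$.
\end{definition}

\noindent A world $x$ \emph{reaches} $y$ if $x\to^{*}y$. A set of worlds is
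\emph{closed} if it contains the successors of its members, and a \emph{dead end}
is a world without successors. Restriction to a closed set preserves truth and
all diagrams. We therefore assume, when given a model, that its root reaches
every world.

The \emph{closure} of a formula in negation normal form is obtained by repeatedly
taking the arguments of Boolean and modal operators and unfolding fixpoints. The
\emph{size} of a formula is the cardinality of its closure \cite{KMV}. Complexity
bounds refer to \emph{guarded} formulae, in which a modal operator separates each
variable from its binder. Every formula is equivalent to a guarded one, and all
formulae of \Kstar\ are guarded. We use the following known results.

\begin{description}
\item[(F1)] Kozen's Hilbert system is complete for \Kmu\ over all frames
\cite{Wal}. Segerberg's system is complete for \Kstar\ \cite{KP}. The rule
$\psi/\Box^{*}\psi$ is derivable in both.
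\item[(F2)] Every satisfiable formula has a finite model \cite{Kozen88}, and
satisfiability is decidable in exponential time \cite{EJ,KMV}.
\item[(F3)] A formula $\psi$ holds at $x$ exactly when Verifier wins the
evaluation game from the position $(x,\psi)$. Positions pair worlds with members
of the closure, and the winner of an infinite play is determined by any tail of
its sequence of formulae \cite{BW,KMV}.
\end{description}

Given $\varphi$, let $\Sigma$ be the union of the closures of $\varphi$,
$\Dia\true$ and their negations. It is closed under negation, taken in normal
form. The \emph{type} of a world is the set of members of $\Sigma$ true at it. Let
$T$ be the set of all subsets of $\Sigma$. For $t\in T$, the formula
$\chi_t=\bigwedge_{\psi\in t}\psi\land\bigwedge_{\psi\in\Sigma\setminus t}\neg\psi$
defines the worlds of type $t$.

\section{Axioms for Open Diagrams}\label{sec:open}

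In this section $\DD$ is any finite set of open diagrams. So each $Q$ and each
$S$ is upward closed, and a join may be postponed to any later world. We use this
to send all joins to a few worlds, at most one of each type.

\subsection{A Normal Form for Models}

Identifying worlds of equal type can create cycles that falsify least fixpoints.
This does not happen if the worlds kept as representatives lie in a closed set
that is left untouched.

\begin{lemma}\label{lem:redirect}
Let $B$ and $C$ be disjoint sets of worlds of $\MM$, with $C$ closed, and let
$\rho:B\to C$ preserve types. Form $\MM'$ by deleting $B$ and replacing every edge
$u\to v$ with $u\notin B$ and $v\in B$ by $u\to\rho(v)$. Then every remaining
world has the same type in $\MM'$ as in $\MM$.
\end{lemma}

\begin{proof}
The set $C$ is closed in both models and carries the same edges, so types in $C$
are unchanged. Suppose $\psi\in\Sigma$ holds at $x\notin B$ in $\MM$. In $\MM'$,
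Verifier copies a winning strategy from $\MM$ until the play uses a redirected
edge. If this never happens, she wins. Otherwise the play arrives at some
$(\rho(v),\psi')$ such that $(v,\psi')$ is winning for her in $\MM$. Then $\psi'$
holds at $v$, and hence at $\rho(v)$ in both models. She switches to a winning
strategy in $\MM'$ and wins by (F3). As $\Sigma$ is closed under negation, the
types are equal.\qed
\end{proof}

\begin{definition}
A \emph{marking} of a model is a family $(E_t)_{t\in T}$ of pairwise disjoint,
possibly empty, closed sets such that every world reaches some $E_t$, and every
world in $E_t$ reaches a world of type $t$. It is \emph{coherent} if, for each
$(P,Q,R,S)\in\DD$ and each of its peaks $(y,z)$, there are $t\in T$ and
$v,v'\in E_t$ with $y\to^{Q}v$ and $z\to^{S}v'$.
\end{definition}

Coherence does not require $v=v'$, and for this reason a formula can express it.
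For a family $\varepsilon=(\varepsilon_t)_{t\in T}$ of formulae and $X\subseteq T$,
let $\varepsilon_X=\bigvee_{t\in X}\varepsilon_t$, and put
\[
\Coh(\varepsilon)\;=\;\Box^{*}\bigwedge_{D\in\DD}\ \bigwedge_{X\subseteq T}
\Gax_D(\Dia^{*}\varepsilon_X).
\]

\begin{lemma}\label{lem:coh}
Suppose that the formulae $\varepsilon_t$ define a marking $(E_t)$ of $\MM$. This
marking is coherent if, and only if, $\MM$ satisfies $\Coh(\varepsilon)$.
\end{lemma}

\begin{proof}
The formula says that, for every peak $(y,z)$ and every $X$, if
$\Box^{Q}\Dia^{*}\varepsilon_X$ holds at $y$, then $\Dia^{S}\Dia^{*}\varepsilon_X$
holds at $z$.

Assume coherence, take $t,v,v'$ for the peak $(y,z)$, and let
$\Box^{Q}\Dia^{*}\varepsilon_X$ hold at $y$. Then $v$ reaches some $E_u$ with
$u\in X$. Since $E_t$ is closed and the sets are disjoint, $u=t$. So
$\varepsilon_X$ holds at $v'$, as required.

Conversely, assume $\Coh(\varepsilon)$ and take a peak $(y,z)$. Let $X$ be the set
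of all $t$ such that $y\to^{Q}v$ for some $v\in E_t$. Every world reaches some
$E_t$ and $Q$ is upward closed, so $\Box^{Q}\Dia^{*}\varepsilon_X$ holds at $y$.
Hence $\Dia^{S}\Dia^{*}\varepsilon_X$ holds at $z$. As $S$ is upward closed,
$z\to^{S}v'$ for some $v'\in E_t$ with $t\in X$.\qed
\end{proof}

\begin{lemma}\label{lem:merge}
If $\varphi$ has a model with a coherent marking, then $\varphi$ is satisfiable in
a finite $\DD$-frame.
\end{lemma}

\begin{proof}
Name the sets $E_t$ by new symbols $e_t$. That they form a marking is expressed by
\[
\Box^{*}\Bigl(\Dia^{*}e_T\land\bigwedge_{t\in T}
\bigl(e_t\then\Box e_t\land\Dia^{*}\chi_t\land
\textstyle\bigwedge_{u\neq t}\neg e_u\bigr)\Bigr),
\]
and coherence is expressed by $\Coh(e)$. By (F2) we may thus take the model $\MM$
to be finite.

In each nonempty $E_t$ choose a minimal nonempty closed set $C_t$. Its worlds all
reach one another, and one of them, say $x_t$, has type $t$. Let $B_t$ be the set
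of worlds of type $t$ in $E_t\setminus C_t$. Apply Lemma~\ref{lem:redirect} with
$B=\bigcup B_t$, $C=\bigcup C_t$, and $\rho(v)=x_t$ for $v\in B_t$. If the root is
deleted, replace it by its image under $\rho$. The resulting model $\MM'$
satisfies $\varphi$.

In $\MM'$ every remaining world of $E_t$ reaches $x_t$. Indeed, in $\MM$ it has a
path to a world of type $t$, and this path stays in $E_t$. If the path meets
$B_t$, its first edge into $B_t$ now leads to $x_t$. If not, the path survives and
ends in $C_t$.

Next we show that coherence survives. If $\Dia\true\in t$, put $K_t=E_t$. This set
has no dead end, since a dead end in $E_t$ must have type $t$. If
$\Dia\true\notin t$, let $K_t$ be the set of dead ends in $E_t$. In both cases
$K_t$ contains $B_t$ and $x_t$. Relate a world $u$ of $\MM$ to a world $u'$ of
$\MM'$ if $u=u'$ or both belong to one $K_t$. Related worlds belong to the same
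sets $E_t$. Moreover, the relation is a bisimulation of frames. For $u=u'$ this
holds because each $v\in B$ is related to $\rho(v)$. For $u,u'\in K_t$, either
both are dead ends, or both have successors and all of these lie in $K_t$.

Hence every peak $(y,z)$ in $\MM'$ is related to a peak in $\MM$, and the paths
that coherence provides for the latter transfer to $\MM'$ with the same lengths.
So $y\to^{Q}v$ and $z\to^{S}v'$ in $\MM'$, with $v,v'$ in one $E_t$. Both paths
extend to $x_t$. As $Q$ and $S$ are upward closed, $y\to^{Q}x_t$ and
$z\to^{S}x_t$.\qed
\end{proof}

\subsection{Instances of the Axioms}

It remains to define a marking without new symbols. Fix a linear order on $T$ and
put
\[
\delta_t=\Box^{*}\Bigl(\Dia^{*}\chi_t\land\bigwedge_{u<t}\neg\chi_u\Bigr).
\]

\begin{lemma}\label{lem:delta}
In every model, the formulae $\delta_t$ define a marking.
\end{lemma}

\begin{proof}
Let $m(x)$ be the least type of a world reached by $x$. Then $\delta_t$ holds at
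$x$ exactly when $m(y)=t$ for all $y$ reached by $x$. So the sets are closed and
disjoint, and a world satisfying $\delta_t$ reaches a world of type $t$. The
function $m$ does not decrease along edges. Given $x$, choose $y$ reached by $x$
with $m(y)$ as large as possible. Then $\delta_{m(y)}$ holds at $y$.\qed
\end{proof}

\begin{theorem}\label{thm:instances}
For a finite set $\DD$ of open diagrams and a formula $\varphi$ of \Kmu, the
following are equivalent:
\begin{enumerate}
\item $\varphi$ is satisfiable in a $\DD$-frame;
\item $\varphi\land\Coh(\delta)$ is satisfiable in some frame;
\item $\varphi$ has a model with a coherent marking;
\item $\varphi$ is satisfiable in a finite $\DD$-frame.
\end{enumerate}
\end{theorem}

\begin{proof}
Every instance of $\Gax_D$ is valid in the frames that satisfy $D$, so (1) implies
(2). By Lemmas~\ref{lem:delta} and~\ref{lem:coh}, (2) implies (3). By
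Lemma~\ref{lem:merge}, (3) implies (4), and (4) trivially implies (1).\qed
\end{proof}

\begin{theorem}\label{thm:complete}
Let $\DD$ be a finite set of open diagrams. Kozen's system with the schemata
$\Gax_D$, for $D\in\DD$, is sound and complete for \Kmu\ over $\DD$-frames. The
same holds for Segerberg's system and \Kstar. Both logics have the finite model
property and are decidable in triply exponential time.
\end{theorem}

\begin{proof}
The rules preserve validity in a frame, which gives soundness. Let $\psi$ be valid
in all $\DD$-frames, and form $\delta$ for $\varphi=\neg\psi$. By
Theorem~\ref{thm:instances}, $\Coh(\delta)\then\psi$ is valid in all frames, and
so it is provable by (F1). The formula $\Coh(\delta)$ follows from the added axioms
by the rule for $\Box^{*}$. Hence $\psi$ is provable. If $\psi$ is in \Kstar, so is
$\Coh(\delta)$. The remaining claims follow from Theorem~\ref{thm:instances} and
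(F2), since $\Coh(\delta)$ has doubly exponential size.\qed
\end{proof}

\begin{example}\label{ex:kleene}
The frame $a\leftarrow b\rightleftarrows c\to d$ is the standard locally confluent
frame that is not confluent. If $p$ holds only at $a$, then
$\Dia^{*}\Box^{*}p\land\Dia^{*}\Box^{*}\neg p$ holds at $b$, and the sets $\{a\}$
and $\{d\}$ give a marking that is coherent for local confluence. By Newman's
lemma \cite{Newman}, such a frame cannot be terminating.
Theorem~\ref{thm:complete} therefore shows that
$(\mu Z.\Box Z)\then(\Dia^{*}\Box^{*}p\then\Box^{*}\Dia^{*}p)$ is derivable from
the axiom of local confluence.
\end{example}

\section{Undecidability for Bounded Diagrams}\label{sec:bounded}

Now let $D=(P,Q,R,S)$ be proper and not open. Since $(R,S,P,Q)$ expresses the same
condition, we may suppose that $S$ is finite. Choose positive $p\in P$ and
$r\in R$, and put $c=r-1+\max S$. Every frame without dead ends that satisfies $D$
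has the following property:
\begin{equation}\label{eq:sc}
\text{if $x\to y$ and $x\to z$, then $y\to^{*}w$ and $z\to^{[0,c]}w$ for some $w$.}
\end{equation}
To see this, extend the two edges to paths of lengths $p$ and $r$ and apply $D$.

Property~(\ref{eq:sc}) says nothing about the length of the path from $y$. We
shall make a closed set reachable and record distances to it modulo $N=c+2$. The
bound on the path from $z$ then forces these distances to be exact, and exact
distances bound the path from $y$ as well.

\subsection{An Undecidable Problem on Words}

A \emph{transducer} is a map $\tau:V\times H\to H\times V$, where $V$ and $H$ are
disjoint finite sets. It defines the rewrite rules $qa\leadsto a'q'$, for
$\tau(q,a)=(a',q')$, on words over $H\cup V$. Rewriting terminates and left-hand
sides do not overlap. So each word $u$ has a unique normal form
$\nf(u)\in H^{*}V^{*}$, and the relation $u\equiv u'$ given by $\nf(u)=\nf(u')$ is
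a decidable congruence.

An \emph{instance} consists of $\tau$, a state $q_0\in V$, and distinct letters
$b,f\in H$ such that $\tau(q,f)\in\{f\}\times V$ for all $q$. Thus, if $f$ occurs
in $u$, it occurs in $\nf(u)$. The instance is \emph{positive} if $f$ occurs in
$\nf(q_0^{m}b^{n})$ for some $m$ and $n$. This means that $m$ passes of the
transducer over $b^{n}$ produce an $f$, which remains true if $m$ or $n$ is
increased.

\begin{lemma}\label{lem:halt}
The halting problem reduces to the set of positive instances.
\end{lemma}

\begin{proof}
Take a deterministic Turing machine started at cell $0$ of a blank two-way tape,
in a state that is not halting. Include the state in the content of the scanned
cell, so that a local rule on three adjacent cells describes each step. Let $H$
consist of the cell contents, $b$ and $f$.

On input $b^{n}$ the transducer writes cells $0,\dots,n-1$ of the initial
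configuration. On other inputs it remembers the last two letters read, initially
two blanks, and writes the result of the local rule on these and the current
letter. It writes $f$ instead if that result contains a halting state or if one of
the three letters is $f$. Until an $f$ appears, position $i$ after $j+1$ passes
holds cell $i-j$ at time $j$, since the cells to the left of $-j$ are still blank
at that time. Hence $f$ appears for some $m,n$ exactly when the machine halts.\qed
\end{proof}

\subsection{The Reduction}

Fix an instance. Our symbols are $e$, $k_0$, $k_1$, one symbol for each
\emph{position} in $\mathbb{Z}_N\times\mathbb{Z}_N$, a symbol $o_a$ for each
$a\in H\cup V$, and a symbol $m_u$ for each word $u$ of length at most $c+1$.
Consider these conditions on a world.

\begin{description}
\item[(U1)] It has a successor and exactly one position. It satisfies $o_a$ for
exactly one $a\in H$ and for exactly one $a\in V$.
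\item[(U2)] If it satisfies $e$, its position is $(0,0)$ and its successors agree
with it on all the symbols.
\item[(U3)] If it does not satisfy $e$ and has position $(i,j)$, each successor
has position $(i+1,j)$ or $(i,j+1)$.
\end{description}

\noindent An edge as in (U3) \emph{carries} the letter $a$ such that $o_a$ holds at
its source, where $a\in H$ in the first case and $a\in V$ in the second. Edges
that leave $e$-worlds carry no letter. The operators $[a]$ and $\langle a\rangle$,
which range over the edges carrying $a$, are definable from $\Box$ by cases on the
position. The remaining conditions are as follows, with $\lambda$ the empty word.

\begin{description}
\item[(U4)] $m_\lambda$, and $m_u\then[a]m_{ua}$ whenever $|u|\le c$.
\item[(U5)] $\neg(m_u\land m_{u'})$ whenever $u\not\equiv u'$ and the two words
have equally many letters from $H$ and equally many from $V$.
\item[(U6)] $k_0\then k_1\lor\langle q_0\rangle k_0$ and
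$k_1\then e\lor\langle b\rangle k_1$.
\end{description}

\noindent Let $\gamma$ be a fixpoint-free formula expressing (U1)--(U6), and put
\[
\theta\;=\;k_0\land\Dia^{*}e\land\Dia^{*}\langle f\rangle\true\land\Box^{*}\gamma .
\]
Call a finite path \emph{complete} if its last world, and no other, satisfies $e$.
Let $d(x)$ be the least length of a complete path from $x$, or $\infty$ if there is
none.

\begin{lemma}\label{lem:descent}
Take a model of $\Box^{*}\gamma$ with property~(\ref{eq:sc}), and let
$d(x)=k<\infty$. Then every infinite path from $x$ begins with a complete path of
length $k$, and all complete paths from $x$ spell equivalent words.
\end{lemma}

\begin{proof}
By (U1) every finite path extends to an infinite one. By (U2) the $e$-worlds form
a closed set. By (U2) and (U3), if $v$ has position $(i,j)$ and $d(v)$ is finite,
then $d(v)$ is congruent to $-(i+j)$ modulo $N$.

We use induction on $k$, the case $k=0$ being trivial. Let $k>0$, fix a successor
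$y$ of $x$ with $d(y)=k-1$, and let $z$ be any successor of $x$. Take $w$ as
in~(\ref{eq:sc}). The induction hypothesis for $y$ gives $d(w)\le k-1$. Hence
\[
k-1\;\le\;d(z)\;\le\;k-1+c .
\]
The positions of $y$ and $z$ have the same coordinate sum, so $d(z)$ is congruent
to $k-1$ modulo $N$. As $N>c$, we get $d(z)=k-1$. The induction hypothesis thus
applies to every successor of $x$, and the first claim follows.

Consider the paths $x\to y\to^{*}w$ and $x\to z\to^{[0,c]}w$. If $w$ does not
satisfy $e$, both have length $k-d(w)$, by the first claim. If $w$ satisfies $e$,
cut each path at its first $e$-world. Both then have length $k$, and by (U2) their
last worlds agree with $w$ on all symbols. In either case the two paths spell
words $u$ and $u'$ of equal length. This length is at most $c+1$, because that
bound holds for the second path.

By (U4), $m_u$ and $m_{u'}$ hold at $w$. In each word the number of letters from
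$H$ is congruent modulo $N$ to the difference between the first coordinates of $w$
and $x$. Both numbers are below $N$, so they are equal. Now (U5) gives
$u\equiv u'$.

Let $v$ be the word spelled by a complete path from $w$. Then $uv$ and $u'v$ are
equivalent, and they are spelled by complete paths that begin with $x\to y$ and
with $x\to z$, respectively. By the induction hypothesis, complete paths with the
same first edge spell equivalent words. Since $z$ was arbitrary, the second claim
follows.\qed
\end{proof}

\begin{theorem}\label{thm:undec}
Let $D$ be a proper diagram that is not open. Let $\mathcal{C}$ be a class of
frames satisfying $D$ that contains all finite frames with the diamond property.
Then the halting problem reduces to satisfiability of \Kstar\ over $\mathcal{C}$.
In particular, the formulae of \Kstar\ valid in $\mathcal{C}$ are not recursively
enumerable.
\end{theorem}

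\begin{proof}
By Lemma~\ref{lem:halt}, it suffices to show that $\theta$ is satisfiable over
$\mathcal{C}$ exactly when the instance is positive.

Take a model of $\theta$ over $\mathcal{C}$. Its reachable part has no dead ends,
so it has property~(\ref{eq:sc}), and Lemma~\ref{lem:descent} applies to the root.
Following (U6) from the root, we obtain a path that carries copies of $q_0$ and
then copies of $b$. It cannot avoid $e$ forever, so some complete path spells
$q_0^{m}b^{n}$. By $\Dia^{*}\langle f\rangle\true$, some complete path from the
root spells a word containing $f$. The two words have the same normal form, so the
instance is positive.

Conversely, let $f$ occur in $\nf(q_0^{m}b^{n})$, where we may take $m$ and $n$ to
be positive multiples of $N$. Take the grid $\{0,\dots,n\}\times\{0,\dots,m\}$ with
root $(0,0)$, with the edges that increase one coordinate by $1$, and with an
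extra loop at $(n,m)$. This finite frame has the diamond property.

Label the path from $(0,0)$ through $(0,m)$ to $(n,m)$ by $q_0^{m}b^{n}$. Label the
other grid edges square by square: if $(i,j)\to(i,j+1)\to(i+1,j+1)$ spells $qa$,
then $(i,j)\to(i+1,j)\to(i+1,j+1)$ spells $\tau(q,a)$. Grid paths with the same
endpoints then spell equivalent words. In particular, the path through $(n,0)$
spells $\nf(q_0^{m}b^{n})$ and so contains $f$.

Give each world its coordinates modulo $N$ as its position. Let $e$ hold only at
$(n,m)$, let $k_0$ hold where $i=0$, and let $k_1$ hold where $j=m$. Let the
symbols $o_a$ record the labels of the outgoing grid edges, with an arbitrary
choice where an edge is missing. Let $m_u$ hold where a grid path spelling $u$
ends. Two grid paths with the same end and the same letter counts have the same
start, which gives (U5). The other conjuncts of $\theta$ hold by
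construction.\qed
\end{proof}

The two halves now combine into the dichotomy.

\begin{theorem}\label{thm:dichotomy}
For a finite set $\DD$ of confluence diagrams, the following are equivalent:
\begin{enumerate}
\item every member of $\DD$ is open;
\item \Kmu\ is decidable over $\DD$-frames;
\item Kozen's system with the schemata $\Gax_D$, for $D\in\DD$, is complete for
$\DD$-frames;
\item the formulae of \Kstar\ valid in all $\DD$-frames are recursively
enumerable.
\end{enumerate}
The same holds with finite $\DD$-frames in place of $\DD$-frames.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:complete}, (1) implies (2) and (3), each of which implies (4).
Every finite frame with the diamond property is a $\DD$-frame. So if (1) fails,
Theorem~\ref{thm:undec} refutes (4) for both classes.\qed
\end{proof}

\section{Complexity for Confluence and Local Confluence}

Both lower bounds in this section hold for formulae $\psi_0\land\Box^{*}\psi_1$
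with $\psi_0$ and $\psi_1$ fixpoint-free, which is the shape of the clause sets in
\cite{NMD}. For confluence, markings with one nonempty set suffice.

\begin{theorem}
Satisfiability over confluent frames is {\sf EXPTIME}-complete, both for \Kstar\
and for guarded formulae of \Kmu.
\end{theorem}

\begin{proof}
In a confluent model the root cannot reach two disjoint closed sets. By
Lemma~\ref{lem:delta}, a confluent model of $\varphi$ therefore satisfies
$\Box^{*}\Dia^{*}\chi_t$ for some $t$. Conversely, any model of
$\varphi\land\Box^{*}\Dia^{*}\chi_t$ has the coherent marking in which $E_t=W$,
and Lemma~\ref{lem:merge} applies. So it suffices to test exponentially many
formulae of polynomial size by (F2).

Satisfiability of $\psi_0\land\Box^{*}\psi_1$ over all frames is
{\sf EXPTIME}-hard \cite{FL,BdRV}. Let $\psi^{a}$ be $\psi$ with its modal
operators relativised to a new symbol $a$, and consider
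$a\land\psi_0^{a}\land\Box^{*}(a\then\psi_1^{a})$. The $a$-worlds of a model of
this formula give a model of the original one. Conversely, given a model of the
original formula, make $a$ true everywhere and add one dead end, where $a$ is
false, as a successor of all the old worlds. The result is confluent.\qed
\end{proof}

For local confluence we must keep track of which sets $E_t$ each world reaches.

\subsection{The Upper Bound}

We use $\mu$-automata \cite{JW,BW}. Such an automaton has a finite set $A$ of
states with priorities, an initial state $s_0$, and transitions
$(s,\sigma,\Theta)$, where $\sigma$ is a valuation and $\Theta\subseteq A$. A
\emph{run} on a tree model assigns a state to each node so that the state of a
node, its valuation, and the set of states of its children form a transition. The
run is \emph{accepting} if, on every infinite branch, the largest priority that
occurs infinitely often is even. From a guarded formula one can construct in
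exponential time an automaton with two properties. Every tree with an accepting
run from $s_0$ satisfies the formula. Conversely, the unravelling of any model of
the formula, with each child repeated countably often, has such a run.

We take the automaton for
$\varphi\land\Box^{*}\bigwedge_{\psi\in\Sigma}(p_\psi\Leftrightarrow\psi)$, where
the $p_\psi$ are new. A valuation, or a node, \emph{displays} the type
$\{\psi: p_\psi\text{ is true}\}$. A \emph{routing} of a tree assigns a nonempty
set $\Delta(x)\subseteq T$ to each node $x$ so that:

\begin{description}
\item[(R1)] $\Delta(y)\subseteq\Delta(x)$ for every child $y$ of $x$;
\item[(R2)] $\Delta(y)\cap\Delta(z)\neq\emptyset$ for all children $y,z$ of $x$;
\item[(R3)] for each $t\in\Delta(x)$, the node $x$ reaches a \emph{$t$-goal}, that
is, a node $v$ that displays $t$ and has $\Delta(v)=\{t\}$.
\end{description}

\noindent Write $\Good(s,X)$ if some tree has an accepting run from $s$ and a
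routing with value $X$ at the root.

\begin{lemma}\label{lem:upper}
Satisfiability of guarded formulae over locally confluent frames is in
{\sf EXPSPACE}.
\end{lemma}

\begin{proof}
A coherent marking gives a routing of the unravelling, by
$\Delta(x)=\{t: x\text{ reaches }E_t\}$. In a tree accepted from $s_0$ the nodes
display their types, and a routing gives the coherent marking
$E_t=\{x:\Delta(x)=\{t\}\}$. By Theorem~\ref{thm:instances}, we must thus decide
whether $\Good(s_0,X)$ holds for some $X$. We compute $\Good$ by recursion on $X$,
using a game.

Fix a cyclic order $t\mapsto t^{+}$ on $X$. Positions are pairs
$(s,t)\in A\times X$, and $t$ is called the \emph{target}. Builder chooses a
transition $(s,\sigma,\Theta)$. This choice is a \emph{hit} if $X=\{t\}$ and
$\sigma$ displays $t$. She also chooses a set $K$ of at most $|A|+|T|$ pairs
$(s',Y)$, with $\emptyset\neq Y\subseteq X$, such that:
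\begin{itemize}
\item the states $s'$ that occur form the set $\Theta$;
\item the sets $Y$ intersect pairwise and, unless there is a hit, cover $X$;
\item $\Good(s',Y)$ holds whenever $Y\neq X$.
\end{itemize}
She loses if she has no such move. The target is \emph{met} if there is a hit or
if $t\in Y\neq X$ for some pair in $K$. If the target is not met, then $K$
contains a pair with $Y=X$, and Builder designates one such pair. Spoiler now
picks a pair $(s',X)\in K$, and loses if there is none. If he picks the designated
pair, play moves to $(s',t)$. Otherwise it \emph{advances} to $(s',t^{+})$. Builder
wins an infinite play if its states satisfy the parity condition and it advances
infinitely often. We claim that, for any $t\in X$, she wins from $(s,t)$ exactly
when $\Good(s,X)$ holds.

Given a tree that witnesses $\Good(s,X)$, Builder follows it. At a node $x$ with
$\Delta(x)=X$ she plays the transition used at $x$ and selects one child for each
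state in $\Theta$. Unless $x$ is itself a goal, she also selects, for each
$u\in X$, a child on a shortest path to a $u$-goal. The states and routing values
of the selected children form $K$. If the target $t$ is not met, the child
selected for $t$ has value $X$, and she designates its pair. Play continues at a
selected child with the pair picked by Spoiler, namely at the child selected for
$t$ if he picks the designated pair. The parity condition holds because the run is
accepting. Between advances the distance to a $t$-goal decreases, so an infinite
play advances infinitely often.

Conversely, unfold a winning strategy into a tree whose nodes all have value $X$.
For each pair $(s',Y)$ with $Y\neq X$ that is played, attach a tree witnessing
$\Good(s',Y)$. The result has an accepting run and satisfies (R1) and (R2). For
(R3), start at any node with value $X$ and follow designated children. As the
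strategy is winning, we arrive at a node where the target is met, and from there a
goal for that target is reachable. If this node has a child with value $X$, the
child has the next target and we repeat the argument. Otherwise there is a hit, or
the attached trees below the node cover $X$. In all cases goals for every member
of $X$ are reachable. This proves the claim.

The game becomes a parity game if positions also record the largest priority $h$
seen since the last advance: an advance gets priority $h+2$, and every other move
gets priority $1$. Positional strategies suffice in parity games. Builder has
exponentially many positions, and a move is described by exponentially many bits.
So her positional strategies can be enumerated and checked in exponential space,
with recursive calls to $\Good(s',Y)$ for $Y\subsetneq X$. The depth of the
recursion is at most $|T|$, so the total space is exponential.\qed
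\end{proof}

\subsection{The Lower Bound}

We store a configuration of exponential length in the set of dead ends that a
world is obliged to reach. Cycles like the one in Example~\ref{ex:kleene} let a
world reach many dead ends without violating local confluence.

\begin{lemma}\label{lem:lower}
Satisfiability of formulae $\psi_0\land\Box^{*}\psi_1$, with $\psi_0$ and $\psi_1$
fixpoint-free, is {\sf EXPSPACE}-hard over locally confluent frames.
\end{lemma}

\begin{proof}
Every language in {\sf EXPSPACE} is accepted by an alternating Turing machine in
exponential time \cite{CKS}. We may assume that the machine has one tape with
cells $0,1,\dots$ and that each step depends on a bit $\beta$. The bit is chosen
existentially at even times and universally at odd times. On an input of length
$n\ge1$ all computations halt by time $L=2^{\mathrm{poly}(n)}$, and halting
configurations repeat. The next content of a cell is $F_\beta(w)$, where the
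\emph{window} $w=(w_-,w_0,w_+)$ lists the contents of the cell and its neighbours,
with $w_-=\#$ at cell $0$. At time $\ell$ the cells from $n+\ell$ onwards are blank
and not scanned.

Each world carries, in binary, a record of one of four kinds. The first entry
$\ell$ of a record is its \emph{generation}.
\begin{itemize}
\item A \emph{spine} record is $(\ell,\beta)$, with $\ell\le L$.
\item A \emph{window} record is $(\ell,\beta,i,w)$, with $\ell\le L$ and
$i\le n+\ell$. Its centre $w_0$ does not contain the rejecting state. If $i=0$,
then $w_-=\#$. If $i=n+\ell$, then $w_0$ and $w_+$ are blank.
\item A \emph{cell} record is $(\ell,i,a)$, with $\ell\le L+1$ and $a$ a cell
content.
\item A \emph{pair} record is $(\ell,i,w,i',w')$, with $i<i'$. If $i'=i+1$, then
$(w_0,w_+)=(w'_-,w'_0)$.
\end{itemize}
The \emph{exits} of $(\ell,\beta,i,w)$ are the cell records $(\ell,i,w_0)$ and
$(\ell+1,i,F_\beta(w))$, and all pair records of generation $\ell$ that have
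$(i,w)$ as one of their two halves. We require the following.

\begin{description}
\item[(L1)] Cell worlds and pair worlds are dead ends. Each successor of a window
world carries the same record or one of its exits.
\item[(L2)] Each successor of a spine world $(\ell,\beta)$ is a window world
$(\ell,\beta,i,w)$ or a spine world of generation $\ell+1$. There is a window
successor with $i=n+\ell$. If $\ell<L$, there is a spine successor, and if
moreover $\ell+1$ is odd, there is one for each bit.
\item[(L3)] The root is a spine world of generation $0$. For each $i<n$ it has a
window successor at $i$ whose centre is the initial content of cell $i$.
\end{description}

\noindent Given the kinds of its endpoints, the condition on an edge is a
disjunction of boundedly many cases. Each case equates some bits of the target
with Boolean formulae of polynomial size in the bits of the source. Distributing
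the disjunction yields polynomially many conditions $\alpha\then\Box\alpha'$ with
$\alpha,\alpha'$ Boolean. So the requirements are expressed by a formula
$\psi_0\land\Box^{*}\psi_1$ that is computable in polynomial time.

Take a locally confluent model of this formula. Say that a spine world $x$ with
record $(\ell,\beta)$ \emph{holds} a configuration $C$ of time $\ell$ if, for each
$i\le n+\ell$, it has a window successor $y_i$ at $i$ with centre $C(i)$. Such a
$C$ is not rejecting. The root holds the initial configuration. Suppose that $x$
holds $C$. By (L1), a world reached by both $y_i$ and $y_{i+1}$ must be a pair
world. So adjacent windows agree, and each $y_i$ carries the true window of $C$
at $i$.

Let $x'$ be a spine successor of $x$, and let $C'$ be the $\beta$-successor of $C$.
All worlds reached by $x'$ have generation at least $\ell+1$. A world reached by
both $x'$ and $y_i$ therefore has the record $(\ell+1,i,C'(i))$. Spine successors
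of $x'$ reach only later generations. So $x'$ reaches this world through a window
successor, which must be at $i$ and have centre $C'(i)$. Together with the window
at $n+\ell+1$ given by (L2), this shows that $x'$ holds $C'$. The spine worlds thus
give the existential player a strategy that avoids rejection up to time $L$, and
the machine accepts.

Conversely, suppose that the machine accepts. Take the tree of an accepting
strategy as the spine, where a node of depth $\ell$ has a configuration of time
$\ell$ and the bit for the next step. Create one dead end for each cell record and
each pair record. For each spine world and each $i\le n+\ell$, create a directed
cycle of worlds that carry the true window record at $i$. The cycle has one world
for each exit, with an edge to the dead end for that exit. Add one edge from the
spine world into the cycle. Then (L1)--(L3) hold.

It remains to check local confluence. The two successors of a window world are
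joined by going round its cycle. Two window successors of a spine world are joined
at a pair world. If $C'$ is the next configuration, the window successor at $i$ and
a spine successor are joined at $(\ell+1,i,C'(i))$. Two spine successors are joined
at $(\ell+1,0,C'(0))$.\qed
\end{proof}

\begin{theorem}
Satisfiability over locally confluent frames is {\sf EXPSPACE}-complete, both for
\Kstar\ and for guarded formulae of \Kmu.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:upper} and~\ref{lem:lower}.\qed
\end{proof}

\section{Closing Remarks}

We have shown that, for finite sets of proper diagrams implied by the diamond
property, fixpoint reasoning is decidable and axiomatisable exactly when no joining
path is bounded. The positive half holds for all open diagrams. The negative half
does need a hypothesis beyond properness: the diagram $(1,\{0\},1,\{0\})$ defines
the functional frames, over which \Kmu\ is the decidable linear-time
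$\mu$-calculus.

The calculi of Nalon, Marcos and Dixon \cite{NMD} and the axiomatic translation of
Schmidt and Hustadt \cite{SH} both replace a frame condition by finitely many
instances of its axiom. Theorem~\ref{thm:instances} follows that plan. For larger
finite exponents, \cite{NMD} leaves open how many auxiliary definitions such a
method needs. Our results answer the corresponding question in the presence of
$\Dia^{*}$. For open diagrams the formulae $\Dia^{*}\delta_X$ suffice, and for the
other confluence diagrams no choice of instances is complete. Decidability in the
basic modal language is a separate problem; see \cite{Jie} for a recent treatment
of the case $p=s=0$.

Kikot, Shapirovsky and Zolin \cite{KSZ} obtain completeness and decidability for
logics with transitive closure when the base logic admits a suitable filtration.
Aceto et al.\ \cite{Aceto} study the $\mu$-calculus over the frames for the axioms
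{\bf D}, {\bf T}, {\bf B}, {\bf 4} and {\bf 5}. In our setting the frame conditions
themselves mention reachability. Desharnais, M\"oller and Struth \cite{DMS} derive
termination and confluence theorems, including Newman's lemma, in modal Kleene
algebra. The use of a single final cluster for confluence is familiar from the
logic {\sf S4.2} \cite{CZ}, and markings extend that idea to many final clusters
and to fixpoints. We know of no earlier decidability, completeness or complexity
theorem for these languages over locally confluent frames.

For the diamond property itself, undecidability is what the classical tiling
arguments \cite{Harel,BdRV} lead one to expect, and we claim no novelty for that
row of Table~\ref{tab}. The new point in Section~\ref{sec:bounded} is that one
bounded side is enough. The induction in Lemma~\ref{lem:descent} adapts Newman's
argument that all reductions to normal form have equal length under a diamond
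condition \cite{Newman}, a phenomenon developed by van Oostrom as random descent
\cite{vO}. Counting modulo $N$ makes the argument work when one side is unbounded.
Lemma~\ref{lem:halt} is a standard simulation.

Three questions remain. The formula $\theta$ contains eventualities, so we do not
know whether strong confluence is decidable for formulae
$\psi_0\land\Box^{*}\psi_1$ with $\psi_0$ and $\psi_1$ fixpoint-free. We have not
determined the exact complexity for arbitrary open diagrams. Finally, our frames
have one relation, and the commutation of two relations is not covered.

\begin{thebibliography}{99}

\bibitem{Aceto}
L.~Aceto, A.~Achilleos, E.~Anastasiadi, A.~Francalanza, and A.~Ing\'olfsd\'ottir.
Complexity results for modal logic with recursion via translations and tableaux.
\emph{Log. Methods Comput. Sci.}, 20(3), 2024.

\bibitem{BdRV}
P.~Blackburn, M.~de Rijke, and Y.~Venema.
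\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{BW}
J.~Bradfield and I.~Walukiewicz.
The mu-calculus and model checking.
In \emph{Handbook of Model Checking}. Springer, 2018.

\bibitem{CZ}
A.~Chagrov and M.~Zakharyaschev.
\emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{CKS}
A.~K. Chandra, D.~Kozen, and L.~J. Stockmeyer.
Alternation. \emph{J. ACM}, 28(1), 1981.

\bibitem{DMS}
J.~Desharnais, B.~M\"oller, and G.~Struth.
Algebraic notions of termination.
\emph{Log. Methods Comput. Sci.}, 7(1), 2011.

\bibitem{EJ}
E.~A. Emerson and C.~S. Jutla.
The complexity of tree automata and logics of programs.
\emph{SIAM J. Comput.}, 29(1), 1999.

\bibitem{FL}
M.~J. Fischer and R.~E. Ladner.
Propositional dynamic logic of regular programs.
\emph{J. Comput. Syst. Sci.}, 18(2), 1979.

\bibitem{Harel}
D.~Harel.
Recurring dominoes: making the highly undecidable highly understandable.
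\emph{Ann. Discrete Math.}, 24, 1985.

\bibitem{Huet}
G.~Huet.
Confluent reductions: abstract properties and applications to term rewriting
systems. \emph{J. ACM}, 27(4), 1980.

\bibitem{JW}
D.~Janin and I.~Walukiewicz.
Automata for the modal $\mu$-calculus and related results.
In \emph{Proc. MFCS}, 1995.

\bibitem{Jie}
P.~M. Jiewertz.
Finite model property for path-shortening modal reduction principles.
arXiv:2612.24713, 2026.

\bibitem{KSZ}
S.~Kikot, I.~Shapirovsky, and E.~Zolin.
Modal logics with transitive closure: completeness, decidability, filtration.
In \emph{Advances in Modal Logic 13}, 2020.

\bibitem{Kozen83}
D.~Kozen.
Results on the propositional $\mu$-calculus.
\emph{Theor. Comput. Sci.}, 27, 1983.

\bibitem{Kozen88}
D.~Kozen.
A finite model theorem for the propositional $\mu$-calculus.
\emph{Studia Logica}, 47, 1988.

\bibitem{KP}
D.~Kozen and R.~Parikh.
An elementary proof of the completeness of PDL.
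\emph{Theor. Comput. Sci.}, 14, 1981.

\bibitem{KMV}
C.~Kupke, J.~Marti, and Y.~Venema.
Succinct graph representations of $\mu$-calculus formulas.
In \emph{Proc. CSL}, 2022.

\bibitem{LS}
E.~J. Lemmon and D.~Scott.
\emph{An Introduction to Modal Logic}. Blackwell, 1977.

\bibitem{NMD}
C.~Nalon, J.~Marcos, and C.~Dixon.
Clausal resolution for modal logics of confluence.
In \emph{Proc. IJCAR}, 2014. arXiv:1405.0293.

\bibitem{Newman}
M.~H.~A. Newman.
On theories with a combinatorial definition of ``equivalence''.
\emph{Ann. of Math.}, 43(2), 1942.

\bibitem{vO}
V.~van Oostrom.
Random descent. In \emph{Proc. RTA}, 2007.

\bibitem{SH}
R.~A. Schmidt and U.~Hustadt.
The axiomatic translation principle for modal logic.
\emph{ACM Trans. Comput. Log.}, 8(4), 2007.

\bibitem{Terese}
Terese.
\emph{Term Rewriting Systems}. Cambridge University Press, 2003.

\bibitem{Wal}
I.~Walukiewicz.
Completeness of Kozen's axiomatisation of the propositional $\mu$-calculus.
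\emph{Inf. Comput.}, 157, 2000.

\end{thebibliography}
\end{document}
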